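# A Universal Near-Optimal Feedback for the Continuous Time Linear Quadratic Regulator With Control Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—The infinite horizon linear quadratic regulator with input constraints is shown to have an approximate solution whose complexity does not depend on the plant. Let $V$ be the optimal value function for a controllable and observable plant of order $n$, with positive definite weights and a compact, convex, symmetric neighborhood of $0$ as the control set. Whenever $V((1+\varepsilon)\xi)$ is finite, a cost no larger is achieved from $\xi$ by an exponential polynomial control of order $(2n/\varepsilon)^{O(n)}$. For box constraints, the same bound is achieved by a locally Lipschitz stabilizing feedback that is one semialgebraic function of the plant matrices and the state, determined by the dimensions and $\varepsilon$ alone. No such formula exists for the exact value function, and the order of the controls must grow at least exponentially in $\sqrt n$.**

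***Index Terms*—Convex conjugacy, explicit feedback, input constraints, linear-quadratic regulator, semialgebraic functions, time scales.**

## I. Introduction

The classical linear quadratic regulator is solved by one algebraic equation, whose size is the same for all plants of a given order. Nothing comparable appears to be known for the continuous time problem with control constraints ($\mathcal{CLQR}$). Goebel and Subbotin [1] described its value function $V$ and its optimal feedback through convex duality. They showed that the piecewise quadratic structure behind the explicit discrete time solutions [2], [3] is lost. They then computed the feedback by tabulating Hamiltonian trajectories, for one plant and one bounded region at a time.

We show that a single formula exists once an arbitrarily small margin is allowed. The benchmark is $V((1+\varepsilon)\xi)$, which is $(1+\varepsilon)^2$ times the optimal cost from $\xi$ when the control set is shrunk by the factor $1+\varepsilon$. We work under the assumptions of [1], with a compact control set.

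- Theorem 3.5 shows that the benchmark is met by a control that solves a linear differential equation with constant coefficients. The order of the equation is bounded in terms of $n$, $\varepsilon$, and the asymmetry of the control set.
- Theorem 3.8 shows that, for box constraints, the benchmark is met by a stabilizing feedback that is one semialgebraic function of $(A,B,C,Q,R,x)$. This holds on the whole, possibly unbounded, set where the benchmark is finite.

Existing methods work plant by plant. Multiparametric methods [4], [5] describe the finite horizon solution through transcendental equations for each sequence of arcs. Basis expansions and time discretizations [6]–[9], Newton methods [10], and sum-of-squares hierarchies [11] give approximations, but we know of no bound on their size that is uniform over plants. Scheduled Riccati and invariant ellipsoid designs [12]–[14] have a fixed size, but no guarantee of near-optimality. The universal formula of [15] requires a control Lyapunov function to be supplied.

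The obstacle to uniformity is that plants of a fixed order do not form a compact family. The ratios between their time scales, and the number of oscillations before a trajectory settles, are unbounded. Our main step is to show that a trajectory needs to be resolved at only a bounded number of time scales, and that its averages at consecutive scales can be joined at a small cost.

Several tools are borrowed. The auxiliary Lemma 2.2 combines the matrix inequalities of [12] with an estimate of the type found by Boyd and Doyle [16]. The averaging kernels are of Bochner–Fejér type, as in the invariant uniform approximation property of harmonic analysis [17]. Peaks are bounded through powers of a signal, as in [18]. The feedback is built from a dual value function, following [1]; see also [19] for invariance conditions in dual variables.

## II. Preliminaries and a Linear Feedback

Subscripts denote time dependence. The problem $\mathcal{CLQR}$ is to minimize

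$$J(v)=\int_0^\infty \ell(x_t,u_t)\,dt,\qquad \ell(x,u)=\tfrac12x^\top C^\top QCx+\tfrac12u^\top Ru \tag{1}$$

over $v=(x,u)$, subject to

$$\dot x_t=Ax_t+Bu_t,\qquad x_0=\xi,\qquad u_t\in U. \tag{2}$$

Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^k$, and $C$ has $m$ rows. The infimum is $V(\xi)$.

**Assumption 2.1: (Standing Assumption):**

i) $Q$ and $R$ are symmetric positive definite.

ii) $(A,B)$ is controllable and $(A,C)$ is observable.

iii) $U$ is compact and convex, with $0\in\operatorname{int}U$.

Fix $a\ge1$ with $-U\subset aU$. For symmetric $U$, take $a=1$.

The *residual* of a pair $v=(x,u)$ is $r(v)=\dot x-Ax-Bu$. A *process* is a pair with zero residual. It is *feasible* if $u_t\in U$ and $J(v)<\infty$. A function has *order at most $N$* if it is annihilated by $p(d/dt)$ for a real Hurwitz polynomial $p$ of degree at most $N$. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is.

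We use the following facts from [1]. Let $P$ be the positive definite Riccati solution of the unconstrained problem, and let $F_u=-R^{-1}B^\top P$. The function $V$ is convex and lower semicontinuous, and the infimum is attained when finite. One has $V(\xi)\ge\frac12\xi^\top P\xi$, with equality on every ellipsoid $\{\xi^\top P\xi\le r_0\}$ that $F_u$ maps into $U$. Every process of finite cost has $x_t\to0$. The Hamiltonian is

$$H(x,\eta)=\max_{u\in U}\{\eta^\top(Ax+Bu)-\ell(x,u)\}=\eta^\top Ax-\tfrac12x^\top C^\top QCx+\rho(B^\top\eta), \tag{3}$$

where $\rho(q)=\max_{u\in U}\{q^\top u-\frac12u^\top Ru\}$. It is concave in $x$. The maximizer in (3) is $\nabla\rho(B^\top\eta)$, and $\nabla\rho$ is Lipschitz.

The next lemma says that linear feedback loses at most a factor of order $n$. We will use it to remove small errors. It does not require Assumption 2.1.

**Lemma 2.2: (Linear Feedback):** Consider $\dot x=Ax+Bu$, an output $z=C_1x+D_1u$, and a seminorm $\nu$ on $\mathbb R^{n+k}$. Put $\|v\|=\max\{\sup_t\nu(v_t),\|z\|_{L^2}\}$. Suppose that a basis $\xi_1,\dots,\xi_n$ consists of initial states of bounded processes with $\|v\|\le1$ and $x_t\to0$. Then there are a gain $K$ and a Euclidean norm such that:

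- $|\xi_i|\le1$ for all $i$;
- $F=A+BK$ is Hurwitz and $e^{Ft}$ is a contraction for $t\ge0$;
- the closed-loop process from any $\xi$ has $\|v\|\le4n|\xi|$.

*Proof:* Let $\mathcal N=\{\alpha:\alpha^\top v\le\nu(v)\text{ for all }v\}$. We seek $\Sigma=\begin{bmatrix}X&Y^\top\\Y&*\end{bmatrix}\succeq0$ with

$$X\succ\xi_i\xi_i^\top\ \ (i\le n),\qquad \max_{\alpha\in\mathcal N}\alpha^\top\Sigma\alpha<16n^2,$$

$$\begin{bmatrix}AX+BY+(AX+BY)^\top&(C_1X+D_1Y)^\top\\C_1X+D_1Y&0\end{bmatrix}\prec\begin{bmatrix}0&0\\0&16n^2I\end{bmatrix}. \tag{4}$$

Given a solution, take $K=YX^{-1}$ and $|x|^2=x^\top X^{-1}x$. Schur complements show that $\nu(x,Kx)\le4n|x|$, and that $\frac{d}{dt}|x|^2<-|z|^2/(16n^2)$ in closed loop when $x\ne0$. The conclusions follow.

Suppose there is no solution. The tuple formed by $n$ copies of $X$, by $\Sigma$, and by the left side of (4) ranges over a convex cone. This cone misses the open convex set described by the strict inequalities. Separation gives positive semidefinite matrices $\Theta_i$, $\Lambda$, and $\begin{bmatrix}Z&Z_1^\top\\Z_1&Z_2\end{bmatrix}$, not all zero, such that

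$$\sum_i\xi_i^\top\Theta_i\xi_i\ge16n^2(\lambda+\operatorname{tr}Z_2), \tag{5}$$

$$v^\top\Lambda v+2x^\top Z(Ax+Bu)+2z^\top Z_1x-x^\top\Theta x\ge0\quad\text{for all }v. \tag{6}$$

Here $\Theta=\sum_i\Theta_i$, and (6) comes from taking $\Sigma=vv^\top$. The number $16n^2\lambda$ is the supremum of $\operatorname{tr}(\Lambda\Sigma')$ over symmetric $\Sigma'$ with $\max_{\mathcal N}\alpha^\top\Sigma'\alpha<16n^2$. In particular, $v^\top\Lambda v\le\lambda\nu(v)^2$.

If $\lambda+\operatorname{tr}Z_2=0$, then $\Lambda$, $Z_1$, and $Z_2$ vanish, and $x^\top Zx$ is nondecreasing along processes. The given processes then force $Z=0$, and (6) forces $\Theta=0$, which is excluded. We may thus normalize $\lambda+\operatorname{tr}Z_2=1$.

Add $\epsilon I$ to $\Lambda$ and $\epsilon^2I$ to $Z$. For small $\epsilon>0$, the form (6) becomes positive definite, and $y=\Lambda^{1/2}v$ satisfies $|y_t|^2\le2$ along the given processes. Change the state coordinates so that $Z=I$. Then $Z_1Z_1^\top\preceq Z_2$, so $\|Z_1\|\le1$.

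Write $y=E_1x+E_2u$. Let $u=K_0x$ minimize (6), and put $E=E_1+E_2K_0$. The first order condition is $B+Z_1^\top D_1+E^\top E_2=0$. Hence every process satisfies

$$\dot x=A_1x-E^\top y-Z_1^\top z,\qquad A_1=A+Z_1^\top C_1+E^\top E_1.$$

Evaluating (6) at $u=K_0x$ gives $A_1+A_1^\top\succ E^\top E+\Theta$. Thus $-A_1$ is Hurwitz, and bounded processes satisfy

$$x_0=\int_0^\infty e^{-A_1t}(E^\top y_t+Z_1^\top z_t)\,dt.$$

Put $g_i^2=\int_0^\infty\|\Theta_i^{1/2}e^{-A_1t}\|_{\rm F}^2dt$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Differentiating $\|e^{-A_1t}\|_{\rm F}^2$ shows that $\sum_ig_i^2\le n$ and $\int_0^\infty\|e^{-A_1t}E^\top\|_{\rm F}^2dt\le n$. In the term containing $y$, split $e^{-A_1t}$ into two equal factors. The Cauchy–Schwarz inequality gives

$$|\Theta_i^{1/2}\xi_i|\le(2\sqrt{2n}+1)g_i.$$

The squares sum to less than $16n^2$, contradicting (5). ■

## III. Main Results

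We first prepare the proof of Theorem 3.5. Fix a cost level $\gamma>0$. Let $|u|_U$ be the norm with unit ball $\operatorname{conv}(U\cup-U)$, and put

$$z=(2\gamma)^{-1/2}(Q^{1/2}Cx,R^{1/2}u),\qquad \|v\|=\max\Big\{\sup_t|u_t|_U,\ \|z\|_{L^2}\Big\}.$$

A feasible process with $J(v)\le\gamma$ has $\|v\|\le1$. Let $\mathcal K$ be the set of initial states of all processes with $\|v\|\le1$. It is a bounded, convex, symmetric neighborhood of $0$, and these processes remain in it.

For a bounded set $\mathcal D$, let $\Delta(\mathcal D)$ be the supremum of $|\det(\xi_1,\dots,\xi_n)|$ over $\xi_i\in\mathcal D$. Call a basis contained in $\mathcal D$ *good for $\mathcal D$* if the modulus of its determinant is at least $\Delta(\mathcal D)/3$. By Cramer's rule, the coordinates of any vector of $\mathcal D$ in a good basis have modulus at most $3$.

Apply Lemma 2.2 to a good basis for $\mathcal K$, and divide the resulting Euclidean norm by $3n$. From now on, states are measured in this norm, with unit ball $\mathbb B$, and determinants are taken in orthonormal coordinates. With $c=12n^2$ and $\Phi_t\xi=(e^{Ft}\xi,Ke^{Ft}\xi)$, we have

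$$\mathcal K\subset\mathbb B,\qquad |e^{Ft}\xi|\le|\xi|,\qquad \|\Phi\xi\|\le c|\xi|. \tag{7}$$

Let $*$ denote convolution on $[0,\infty)$. For any pair $v$ and any $\xi$, the pair

$$v+\Phi(\xi-x_0)-\Phi*r(v) \tag{8}$$

is a process from $\xi$. Its distance from $v$ is at most $c(|\xi-x_0|+\|r(v)\|_{L^1})$.

Let $\delta\le1/(256n^3)$ be a negative power of $2$. We write $f\lesssim g$ if $f\le c_1n^{c_2}g$ with absolute constants $c_1,c_2$. Constants in $O(\cdot)$ are also absolute. For $T>0$, define

$$\mathcal D_T=\{x_0:\ v\text{ is a process},\ \|v\|\le1,\ |x_t|\le\delta\text{ for all }t\ge T/\delta^4\}.$$

These sets are convex, symmetric, and increasing in $T$. By (7), $\delta\mathbb B\subset\mathcal D_T\subset\mathbb B$. Their union is $\mathcal D_\infty=\mathcal K$.

Let $b(s)=s^2(1-s)^2$ on $[0,1]$, and $b=0$ elsewhere. The first lemma shows that what is removed from a trajectory by a suitable average over time $T$ can be steered almost to zero in time $T/\delta^4$.

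**Lemma 3.1: (Averaging):** There is a set $\Omega=-\Omega\subset\mathbb R$, with at most $\delta^{-5n}$ elements, such that the following holds. For each $T>0$ there is a probability density

$$\kappa_T(s)=\frac1Tb\Big(\frac sT\Big)\sum_{\omega\in\Omega}c_\omega e^{i\omega s},\qquad c_\omega=c_{-\omega}\ge0,\quad\sum_\omega c_\omega\le\delta^{-10n}, \tag{9}$$

for which the average $(\mathcal A_Tv)_t=\int\kappa_T(s)v_{t+s}ds$ of any process with $\|v\|\le1$ satisfies

$$x_t-(\mathcal A_Tx)_t\in3c\,\mathcal D_T\quad\text{for all }t\ge0.$$

*Proof:* Let $\omega_1,\dots,\omega_n$ be the imaginary parts of the eigenvalues of $F$. Put $g(s)=\prod_j\cos^2(\omega_js/2)$, and take $\kappa_T$ proportional to $b(s/T)g(s)^{1/\delta^4}$. The trigonometric factor has at most $(2\delta^{-4}+1)^n$ frequencies. Its coefficients are nonnegative and sum to $1$.

To estimate the normalization, cover the $n$-torus by $\delta^{-3n}$ closed cubes of side $2\pi\delta^3$. For one cube, the set of $s\in[0,T]$ with $(\omega_js)_j$ in that cube has measure at least $\delta^{3n}T$. Translate this set so that its minimum is $0$. On the translate, $g^{1/\delta^4}\ge1-n\pi^2\delta^2\ge1/2$. On a subset of measure at least $\delta^{3n}T/2$, we also have $b(s/T)\ge(\delta^{3n}/8)^2$. Therefore

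$$\frac1T\int_0^Tb(s/T)g(s)^{1/\delta^4}ds\ge\frac{\delta^{9n}}{256}\ge\delta^{10n},$$

which proves (9). It also follows that $\{g<1-\delta^2\}$ has $\kappa_T$-probability at most $\delta^{-10n}e^{-1/\delta^2}\le\delta$.

Let $\mathcal S$ be the spectral subspace of $F$ for the eigenvalues with real part at least $-\delta^2/T$. Suppose $s\in[0,T]$ and $g(s)\ge1-\delta^2$. The restriction $M$ of $e^{Fs}$ to $\mathcal S$ is a contraction whose eigenvalues have real part at least $1-3\delta^2$. Hence

$$\|I-M\|_{\rm F}^2\le2\operatorname{tr}(I-M)\le6n\delta^2.$$

On $\mathbb R^n/\mathcal S$, the map $e^{FT/\delta^3}$ induces a contraction of spectral radius at most $\delta$. By the Cayley–Hamilton theorem, its $n$th power has norm at most $(1+\delta)^n-1\le2n\delta$. So for $|\xi|\le1$ and $t\ge nT/\delta^3$, the vector $e^{Ft}\xi$ is within $2n\delta$ of $\mathcal S$. Together, these estimates give

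$$\|(I-e^{Fs})e^{Ft}\|\le7n\delta\quad\text{for }t\ge nT/\delta^3. \tag{10}$$

By time invariance, it suffices to prove the inclusion at time $0$. Let $v^s$ follow $v$ until time $s$ and use the gain $K$ afterwards. The process

$$\int\kappa_T(s)\,(v^s-\Phi x_s)\,ds$$

starts at $x_0-(\mathcal A_Tx)_0$ and has norm at most $1+2c\le3c$. At any time $t\ge T/\delta^4$, its state is

$$\int\kappa_T(s)(I-e^{Fs})e^{F(t-s)}x_s\,ds.$$

By (10), this state has norm at most $7n\delta+2\delta\le3c\delta$. ■

**Lemma 3.2: (Few Time Scales):** There are times $0<T_1<\dots<T_L<T_{L+1}=\infty$, with $1\le L\le n\log_2(1/\delta)$, such that:

a) $\mathcal D_{T_1}\subset3n\delta\,\mathbb B$.

b) For $j\le L$, the set $\mathcal D_{2T_j}$ contains a basis that is good for $\mathcal D_{T_{j+1}}$.

*Proof:* The integer $\lfloor\log_2\Delta(\mathcal D_T)\rfloor$ is nondecreasing in $T$ and lies between $-n\log_2(1/\delta)$ and $0$. Let $T_1,\dots,T_L$ be the integer powers $T$ of $2$ for which it increases between $T$ and $2T$. Then $\Delta(\mathcal D_{T_{j+1}})\le2\Delta(\mathcal D_{2T_j})$, which gives b).

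In the same way, $\mathcal D_T$ contains a good basis for $\mathcal D_{T_1}$ for arbitrarily small $T$. Processes with $\|v\|\le1$ have uniformly bounded velocity, so the radius of $\mathcal D_T$ tends to $\delta$ as $T\to0$. This proves a). If $L$ were $0$, the same argument would give $\mathcal K\subset3n\delta\,\mathbb B$, contrary to $\mathbb B\subset c\,\mathcal K$. ■

**Lemma 3.3: (Fast Corrections):** Let $\xi_1,\dots,\xi_n\in\mathcal D_T$ be a basis, and let $\sigma=T/\delta^4<\infty$. There are pairs $w^1,\dots,w^n$ with these initial states, annihilated by a common Hurwitz polynomial of degree $n$, each of which satisfies

$$\int_0^\infty|u_t|_U\,dt\lesssim\sigma,\qquad\|z\|_{L^1}\lesssim\sigma^{1/2},\qquad\|r(w^i)\|_{L^1}\lesssim\delta.$$

*Proof:* Consider the auxiliary system

$$\dot x=(A+I/\sigma)x+Bu+(\delta/\sigma)u',$$

with an additional input $u'\in\mathbb R^n$, the seminorm $\max\{|u|_U,|u'|\}$, and the output $z$. Take a process showing that $\xi_i\in\mathcal D_T$. Multiply it by $e^{t/\sigma}$ and by a cutoff that equals $1$ on $[0,\sigma]$ and falls linearly to $0$ on $[\sigma,2\sigma]$. The original state has norm at most $\delta$ on the latter interval. We thus obtain a compactly supported process of the auxiliary system, of norm at most $e^2$.

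Apply Lemma 2.2, with the seminorm and the output divided by $e^2$. It gives closed-loop processes from the $\xi_i$ of norm at most $4e^2n$. Multiply them by $e^{-t/\sigma}$. The resulting pairs satisfy

$$|u_t|_U\lesssim e^{-t/\sigma},\qquad\|e^{t/\sigma}z\|_{L^2}\lesssim1,\qquad|r_t|\lesssim(\delta/\sigma)e^{-t/\sigma}.$$

The claims follow by integration and the Cauchy–Schwarz inequality. ■

**Lemma 3.4: (Approximation of Averages):** Let $T>0$ and $\tau=T/\delta^6$. There is a set of at most $\delta^{-O(n)}$ exponents, closed under conjugation and with real parts at most $2/(3\tau)$, with the following property. For every process with $\|v\|\le1$, there is a real-valued combination $v'$ of the corresponding exponentials such that the difference $(x'',u'')=v'-\mathcal A_Tv$ and its output $z''$ satisfy

$$|x''_t|+|u''_t|_U+\tau^{1/2}|z''_t|+\tau|r(v')_t|\le\delta e^{2t/(3\tau)}. \tag{11}$$

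*Proof:* Rescale time so that $\tau=1$ and $T=\delta^6$. This multiplies $A$, $B$, and residuals by $\tau$, and $z$ by $\tau^{1/2}$. Measure real vectors by $|x|+|u|_U+|z|$. Measure a complex vector $w$ by the largest size of $\operatorname{Re}(e^{i\phi}w)$ over $\phi$.

By (9), $(\mathcal A_Tv)_t=\sum_\omega c_\omega e^{-i\omega t}f^\omega(t)$, where

$$f^\omega(t)=\frac1T\int b\Big(\frac{s-t}T\Big)e^{i\omega s}v_s\,ds.$$

Each $e^{-i\omega t}f^\omega(t)$ is a complex process. Each $f^\omega$ and its first two derivatives have size $O(T^{-3})$.

For a bounded function $f$, put $\psi(\theta)=\theta^2f(-3\ln\theta)$ on $(0,1]$ and $\psi(0)=0$. Then $\psi'=\theta(2f-3\dot f)$ and $\psi''=2f-9\dot f+9\ddot f$, whenever these derivatives exist. Let $\psi_M$ be the Bernstein polynomial of $\psi$ of degree $M$, and define

$$(\mathcal Bf)(t)=e^{2t/3}\psi_M(e^{-t/3}).$$

The classical estimates

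$$\|\psi_M-\psi\|_\infty\le\frac{\operatorname{Lip}\psi}{\sqrt M},\qquad\|\psi_M'-\psi'\|_\infty\le\frac{2\operatorname{Lip}\psi'}{\sqrt M}$$

hold in any norm. For $f=f^\omega$, they show that

$$\mathcal Bf-f,\qquad\frac{d}{dt}(\mathcal Bf-f),\qquad\mathcal B\dot f-\dot f$$

all have size $O(T^{-3}M^{-1/2}e^{2t/3})$.

Take $v'_t=\sum_\omega c_\omega e^{-i\omega t}(\mathcal Bf^\omega)(t)$. The state and input parts of $f$ satisfy $\dot f_x=(A+i\omega I)f_x+Bf_u$, and $\mathcal B$ commutes with constant matrices. Hence

$$r(e^{-i\omega t}\mathcal Bf)=e^{-i\omega t}\Big(\frac{d}{dt}\mathcal Bf_x-\mathcal B\dot f_x\Big).$$

This expression involves neither $A$ nor $B$, and it obeys the same bound. By (9), a choice $M=\delta^{-O(n)}$ gives (11). In the original time, the exponents are $-i\omega+(2-l)/(3\tau)$, with $\omega\in\Omega$ and $0\le l\le M$. ■

**Theorem 3.5: (Controls of Bounded Order):** There is an absolute constant $c_0$ such that the following holds under Assumption 2.1. For every $\varepsilon\in(0,1]$ and $\gamma>0$, there is a real Hurwitz polynomial $p$ with

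$$\deg p\le(2an/\varepsilon)^{c_0n}$$

such that every $\xi$ with $V((1+\varepsilon)\xi)\le\gamma$ is the initial state of a feasible process that has cost at most $\gamma$ and is annihilated by $p(d/dt)$.

*Proof:* Let $v$ be optimal from $(1+\varepsilon)\xi$, so that $\|v\|\le1$. Take the scales $T_j$ and the bases $\xi_{j1},\dots,\xi_{jn}$ of Lemma 3.2. For $t\ge0$, put

$$\tau_j=T_j/\delta^6,\qquad\chi_j(t)=e^{-t/\tau_j},\qquad\chi_0(t)=0.$$

*Joining the averages.* Consider

$$\bar v=\sum_{j=1}^L(\chi_j-\chi_{j-1})\,\mathcal A_{T_j}v.$$

The weights are nonnegative and sum to at most $1$, so $\bar u_t\in U$. Extend every $\chi_j$, including $\chi_0$, by $1$ to negative times. Jensen's inequality gives

$$\|\bar z\|_{L^2}^2\le\int_0^\infty|z_t|^2\sum_j\int\kappa_{T_j}(s)(\chi_j-\chi_{j-1})(t-s)\,ds\,dt.$$

For $0\le s\le T_j$, we have $\chi_j(t-s)\le\chi_j(t)+\delta^6$ and $\chi_{j-1}(t-s)\ge\chi_{j-1}(t)$. The sum telescopes, and

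$$\|\bar z\|_{L^2}^2\le1+L\delta^6. \tag{12}$$

*Passing to finite order.* Let $v^j$ approximate $\mathcal A_{T_j}v$ as in Lemma 3.4. Put $v^{L+1}=0$ and

$$\tilde v=\sum_{j=1}^L(\chi_j-\chi_{j-1})v^j.$$

By (11), $\|\tilde v-\bar v\|\le2L\delta$. Since $\tilde x_0=x_0^1$, Lemmas 3.1 and 3.2 a) give $|\tilde x_0-x_0|\lesssim\delta$. Summation by parts gives

$$r(\tilde v)=\sum_j\dot\chi_j\,(x^j-x^{j+1})+\sum_j(\chi_j-\chi_{j-1})\,r(v^j). \tag{13}$$

The second sum has $L^1$ norm at most $3L\delta$. The first need not be small in $L^1$, and we treat it separately.

*Removing the residual.* With the convention $\mathcal A_\infty=0$, Lemma 3.1 shows that $\mathcal A_{T_j}x-\mathcal A_{T_{j+1}}x$ takes values in $6c\,\mathcal D_{T_{j+1}}$. By (11), it differs from $x^j-x^{j+1}$ by at most $2\delta e^{2t/(3\tau_j)}$. Recall that $\delta\mathbb B\subset\mathcal D_{T_{j+1}}$, and that the basis $\xi_{j1},\dots,\xi_{jn}$ is good for this set. Therefore

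$$\dot\chi_j\,(x^j-x^{j+1})=\sum_i\varphi_{ji}\,\xi_{ji},\qquad|\varphi_{ji}(t)|\lesssim\tau_j^{-1}e^{-t/(3\tau_j)}.$$

Apply Lemma 3.3 to this basis, which lies in $\mathcal D_{2T_j}$. We obtain pairs $w^{ji}$, with $\sigma_j=2T_j/\delta^4=2\delta^2\tau_j$. Each convolution $\varphi_{ji}*w^{ji}$ starts at $0$ and has residual

$$\varphi_{ji}\,\xi_{ji}+\varphi_{ji}*r(w^{ji}).$$

The $L^\infty$, $L^2$, and $L^1$ norms of $\varphi_{ji}$ are $\lesssim\tau_j^{-1}$, $\lesssim\tau_j^{-1/2}$, and $\lesssim1$. By Young's inequality,

$$\|\varphi_{ji}*w^{ji}\|\lesssim\frac{\sigma_j}{\tau_j}+\sqrt{\frac{\sigma_j}{\tau_j}}\lesssim\delta,\qquad\|\varphi_{ji}*r(w^{ji})\|_{L^1}\lesssim\delta.$$

Subtract all these convolutions from $\tilde v$. This cancels the first sum in (13) and leaves a residual of $L^1$ norm $\lesssim L\delta$. The correction (8) now produces a process $v^\circ$ from $(1+\varepsilon)\xi$ with

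$$\|v^\circ-\bar v\|\lesssim L\delta\lesssim\delta\log_2(1/\delta).$$

*Accuracy and order.* Choose $1/\delta=(2an/\varepsilon)^{O(1)}$ so that this distance is at most $\varepsilon/(2a)$ and $L\delta^6\le\varepsilon$. Since $\operatorname{conv}(U\cup-U)\subset aU$, we get $u^\circ_t\in(1+\varepsilon)U$. By (12), $\|z^\circ\|_{L^2}\le1+\varepsilon$. Thus $v^\circ/(1+\varepsilon)$ is feasible from $\xi$ and has cost at most $\gamma$.

The functions $\tilde v$ and $\varphi_{ji}$ are combinations of the exponentials that occur in $\chi_jv^j$ and $\chi_{j-1}v^j$. There are at most $2L\delta^{-O(n)}$ of these, and all of them decay. Take the polynomial with their exponents as roots. Multiply it by the $L$ polynomials from Lemma 3.3 and by the characteristic polynomial of $F$. The product $p$ annihilates $v^\circ$, does not depend on $v$, and has degree at most $\delta^{-O(n)}$. ■

We now turn to feedback, and take $U=[-1,1]^k$. The requirement that $u_t\in U$ for all $t$ must first be replaced by an algebraic condition that survives time shifts. Call a scalar function *$N$-certified* if it can be written as

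$$\alpha^\top e^{\Gamma t}\beta,\qquad\Gamma\in\mathbb R^{N\times N},\quad\Gamma+\Gamma^\top\preceq0,\quad\alpha^\top\alpha\le1,\quad\beta^\top\beta\le1.$$

Such a function is bounded by $1$ on $[0,\infty)$, and its forward shifts are also $N$-certified.

**Lemma 3.6: (Certificates):** If $g$ has order at most $N$ and $|g|\le1$ on $[0,\infty)$, then $g/(4N)$ is $N$-certified.

*Proof:* Assume $g\ne0$. Take as state space the span of the forward shifts of $g$, with differentiation as the dynamics. Take $B=0$, $z=0$, and $\nu(f)=|f(0)|$. Apply Lemma 2.2 to a basis of shifts that contains $g$. Orthonormal coordinates, padded with zeros, give the representation. ■

Fix a rational $\lambda>1$ with $\lambda^3\le1+\varepsilon$. Let $N$ be an integer degree bound from Theorem 3.5 for the margin $\lambda-1$. Choose an integer $d$ so that $N'=(d+1)^N$ satisfies $4N'\le\lambda^d$. These numbers depend only on $n$ and $\varepsilon$.

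Let $\mathcal P$ be the set of processes of order at most $N$ for which the $d$th power of every input coordinate is $N'$-certified. All of them are feasible, and $\mathcal P$ is invariant under forward shifts. With the sign convention of [1], define a dual value function and its conjugate by

$$W_N(\eta)=\sup_{v\in\mathcal P}\{-\eta^\top x_0-J(v)\},\qquad V_N(\xi)=\sup_\eta\{-\xi^\top\eta-W_N(\eta)\}. \tag{14}$$

By conjugacy [20, Sec. 12], the epigraph of $V_N$ is the closed convex hull of the points $(x_0,s)$ with $v\in\mathcal P$ and $s\ge J(v)$.

**Lemma 3.7: (Hamilton–Jacobi Inequality):** For all $\xi$, one has $V(\xi)\le V_N(\xi)\le V(\lambda^2\xi)$. If $-\eta\in\partial V_N(\xi)$, then $H(\xi,\eta)\ge0$.

*Proof:* The lower bound holds because the epigraph of $V$ is closed and convex. For the upper bound, we may assume $0<V(\lambda^2\xi)<\infty$. Theorem 3.5 gives a feasible process $v$ from $\lambda\xi$, of order at most $N$ and cost at most $V(\lambda^2\xi)$. The $d$th power of each input coordinate has order at most $N'$, since there are at most $N'$ monomials of degree $d$ in $N$ functions. By Lemma 3.6 and the choice of $d$, we have $v/\lambda\in\mathcal P$. This proves the upper bound.

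Now let $-\eta\in\partial V_N(\xi)$, so that $V_N(\xi)+W_N(\eta)=-\xi^\top\eta$. For $v\in\mathcal P$ and $h>0$, shift invariance gives

$$-\eta^\top x_h+\int_0^h\ell(x_t,u_t)\,dt\le W_N(\eta)+J(v). \tag{15}$$

Choose a sequence of finite convex combinations of elements of $\mathcal P$ whose mean initial states tend to $\xi$ and whose mean costs tend to $V_N(\xi)$. Average (15), and use the convexity of $\ell$. The averaged processes satisfy

$$\int_0^hH(x_t,\eta)\,dt\ge\eta^\top(x_h-x_0)-\int_0^h\ell(x_t,u_t)\,dt\ge-o(1).$$

Their velocities are uniformly bounded for $t\le1$, because $U$ is compact. Divide by $h$, pass to the limit along the sequence, and let $h\to0$. ■

The function $V_N$ may be nonsmooth. To smooth it, put $r_0=1/(1+\operatorname{tr}F_uP^{-1}F_u^\top)$, so that $F_ux\in U$ whenever $x^\top Px\le r_0$. Define

$$G(x)=\frac{r_0\,x^\top Px}{2(r_0-x^\top Px)}\quad\text{if }x^\top Px<r_0,$$

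and $G=+\infty$ elsewhere. With $\theta=1-1/\lambda$, let

$$\hat V(x)=\inf\{(1-\theta)V_N(x')+\theta G(x''):\ x=(1-\theta)x'+\theta x''\}, \tag{16}$$

$$\hat u(x)=\nabla\rho\big(-B^\top\nabla\hat V(x)\big). \tag{17}$$

**Theorem 3.8: (Universal Feedback):** Fix $n,m,k$ and $\varepsilon\in(0,1]$, and let $U=[-1,1]^k$. Let $(A,B,C,Q,R)$ range over all data satisfying Assumption 2.1.

a) For each choice of data, $\hat V$ is convex, $\operatorname{dom}\hat V$ is open, $\nabla\hat V$ is locally Lipschitz there, and

$$V(\xi)\le\hat V(\xi)\le V((1+\varepsilon)\xi)\quad\text{for all }\xi\in\mathbb R^n.$$

b) The feedback $\hat u:\operatorname{dom}\hat V\to U$ is locally Lipschitz and makes the origin asymptotically stable. The closed-loop solution from any $\xi\in\operatorname{dom}\hat V$ remains in that set, converges to $0$, and has cost at most $\hat V(\xi)$.

c) $\hat V$ and $\hat u$, on their domain, are semialgebraic functions of $(A,B,C,Q,R,x)$ jointly. Their graphs are described by polynomials with integer coefficients that depend only on $n,m,k,\varepsilon$.

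*Proof:* Both $V_N$ and $G$ majorize the convex function $V$, so $\hat V\ge V$. Taking $x''=0$ in (16) gives $\hat V(\xi)\le V_N(\lambda\xi)\le V((1+\varepsilon)\xi)$.

Both functions in (16) are convex, lower semicontinuous, and bounded below by $\frac12x^\top Px$. Hence the infimum is attained when finite, and $\hat V$ is convex with compact sublevel sets. Its domain is open because $\operatorname{dom}G$ is.

Let $(x',x'')$ be a minimizer at $x$. Varying only $x''$ gives

$$\hat V(x+h)\le\hat V(x)+\theta\,[G(x''+h/\theta)-G(x'')]. \tag{18}$$

Thus the convex function $\hat V$ is differentiable at $x$, with $\nabla\hat V(x)=\nabla G(x'')$. Varying only $x'$ shows that this gradient belongs to $\partial V_N(x')$.

Since $G(x'')\le\hat V(x)/\theta$, the point $x''$ stays in a compact subset of $\operatorname{dom}G$ as $x$ varies locally. So (18) is a locally uniform quadratic upper bound. For a convex function, this implies that the gradient is locally Lipschitz. This proves a).

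Put $\eta=-\nabla\hat V(x)$. Lemma 3.7 gives $H(x',\eta)\ge0$. Also, $\eta=-\mu Px''$ for some $\mu\ge1$. The admissible choice $u=F_ux''$ in (3), together with the Riccati equation, gives

$$H(x'',\eta)\ge(\mu-1)\,\ell(x'',F_ux'')\ge0.$$

Since $H$ is concave in the state, $H(x,\eta)\ge0$. The control (17) attains the maximum in (3), so in closed loop

$$\frac{d}{dt}\hat V(x_t)\le-\ell(x_t,\hat u(x_t)).$$

Solutions therefore stay in compact sublevel sets and have cost at most $\hat V(\xi)$. Finite cost implies convergence to $0$. Stability follows because $\hat V$ is continuous and positive definite. This proves b).

For c), write a pair of order at most $N$ as $v_t=Me^{St}\zeta$, with $S$ a Hurwitz $N\times N$ matrix. Membership in $\mathcal P$ and the value of the cost are then expressed by polynomial conditions with existential quantifiers:

- The Hurwitz property is the solvability of a Lyapunov inequality.
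- The residual vanishes if and only if its first $N$ Taylor coefficients do.
- The $d$th power of an input equals $\alpha^\top e^{\Gamma t}\beta$ if and only if their first $2N'$ Taylor coefficients agree, since the difference solves a linear differential equation of order at most $2N'$.
- The cost is a quadratic form in $\zeta$ whose matrix solves a Lyapunov equation.

The matrix $P$ is the unique positive definite solution of a polynomial equation. The suprema, infima, gradient, and maximizer in (14), (16), and (17) are defined by first order formulas over the reals. None of these formulas changes with the data. The Tarski–Seidenberg theorem [21] eliminates their quantifiers, which proves c). ■

In particular, (17) stabilizes the set $(1+\varepsilon)^{-1}\operatorname{dom}V$. It is globally stabilizing whenever $\operatorname{dom}V=\mathbb R^n$.

## IV. Computation

Quantifier elimination is effective [21], so Theorem 3.8 separates the work into two stages.

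1) Given $n,m,k$ and a rational $\varepsilon$, eliminate the quantifiers from the conditions $x\in\operatorname{dom}\hat V$, $\hat V(x)\le s$, and $\hat u_i(x)\le s$. No plant is needed at this stage.

2) Given a plant and a state, decide these conditions by evaluating the signs of the resulting polynomials. Find each coordinate of $\hat u(x)$ by bisection on $[-1,1]$.

Each test in the second stage takes a number of arithmetic operations and comparisons that is independent of the plant and the state. Thus, for fixed dimensions and margin and for rational data, the feedback can be evaluated in time polynomial in the bit length of the data and the number of digits requested. No time grid, horizon, or table of states is involved.

The first stage is far too large to be practical in this form. What the theorem establishes is that stiffness, fast oscillation, and large initial states do not increase the complexity of a near-optimal feedback.

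For one plant and one cost level, Theorem 3.5 also gives a convex program. The processes annihilated by $p(d/dt)$ form a shift invariant space of dimension at most $n+k\deg p$. Minimizing (1) over this space, subject to (2), is a program of the kind used in [6] and [9], now with a plant independent bound on the number of variables. The supremum in (14) also ranges over the exponents, and is not a convex program. We do not know whether it can be replaced by one semidefinite program of plant independent size.

## V. Examples

**Example 5.1: (The Margin Is Necessary):** Let $A=\operatorname{diag}(1,\sqrt2)$, $B=(1,\sqrt2)^\top$, $C=Q=I$, $R=1$, and $U=[-1,1]$. The closure of $\operatorname{dom}V$ consists of the points $\int_0^\infty e^{-At}Bu_t\,dt$ with $|u_t|\le1$. A nonzero linear functional is maximized over this set by a bang-bang control with at most one switch. The boundary therefore consists of the arcs

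$$\pm\big(1-2s,\ 1-2s^{\sqrt2}\big),\qquad0\le s\le1,$$

and is not semialgebraic. Hence no semialgebraic function lies between $V$ and a constant multiple of $V$. Theorem 3.8 fails for $\varepsilon=0$, and its margin cannot be replaced by a relative error in the cost.

**Example 5.2: (Growth of the Order):** Let $n=2h$. In complex coordinates, consider

$$\dot x_j=(1-i\omega_j)x_j-u,\qquad\omega_j=\Lambda^j,\quad j=1,\dots,h,$$

with $C=Q=I$, $R=1$, $U=[-1,1]$, and a sufficiently large integer $\Lambda$. We show that Theorem 3.5 requires order exponential in $\sqrt n$, even for $\varepsilon=1$ and even if $p$ may depend on $\xi$. The argument adapts the Riesz product method of [22].

Put $f(t)=\sum_j\cos\omega_jt$. Every feasible process from $\xi$ satisfies

$$\operatorname{Re}\sum_j\xi_j=\int_0^\infty e^{-t}f(t)u_t\,dt. \tag{19}$$

For large $\Lambda$, the second moment of $f$ with respect to $e^{-t}dt$ is at least $h/3$, and the fourth is at most $h^2$. Hölder's inequality gives $\int_0^\infty e^{-t}|f|\,dt\ge\sqrt h/6$. Let $2\xi$ be the state steered to $0$ by $u=\operatorname{sign}f$ on a long finite interval. Then $V(2\xi)<\infty$ and $\operatorname{Re}\sum_j\xi_j\ge\sqrt h/14$.

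Suppose a feasible control from $\xi$ has order at most $N$, and define

$$q(s)=\int_0^\infty e^{-t}u_t\prod_j(1+s\cos\omega_jt)\,dt=\sum_lq_ls^l.$$

For $|s|\le1$, the product is nonnegative and its mean tends to $1$ as $\Lambda\to\infty$. So $|q|\le2$ on $[-1,1]$.

Next, $q_l=\int_0^\infty g_l(t)u_t\,dt$, where $g_l$ is $2^{-l}e^{-t}$ times a sum of at most $3^h$ exponentials $e^{i\omega t}$. Their frequencies are distinct multiples of $\Lambda$. For large $\Lambda$, the Fourier transform of $g_l$ is therefore bounded by $2^{1-l}$. By the unitary dilation theorem for contraction semigroups [23], the same number bounds $\|\int_0^\infty g_l(t)e^{\Gamma t}dt\|$ whenever $\Gamma+\Gamma^\top\preceq0$. Lemma 3.6 now gives $|q_l|\le8N2^{-l}$.

The truncation of $q$ at degree $D=\lceil\log_28N\rceil$ is thus bounded by $3$ on $[-1,1]$. Bernstein's inequality gives $|q_1|\le3D$, while (19) gives $q_1\ge\sqrt h/14$. Consequently,

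$$N\ge\tfrac1{16}\,2^{\sqrt{n/2}/42}.$$
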